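# Subspace Selection with a Value Oracle: A Phase Transition at Dimension $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone function with diminishing returns over the $k$-dimensional subspaces of $\mathbb R^d$. Principal component analysis and information-maximizing measurement design are special cases. The greedy algorithm is known to achieve the ratio $1-1/e$, but each of its steps is a global non-convex optimization over a sphere. We determine what can be achieved when the objective can only be evaluated. We consider the functions that are submodular in every orthonormal basis. For this class, the optimal polynomial-time approximation ratio is $\min\{1,(k^2/d)^{2/5}\}$ up to logarithmic factors. When $k$ exceeds $\sqrt d$ by a polylogarithmic factor, our algorithm achieves $1-1/e-o(1)$, which is optimal for $k=o(d)$. It needs no continuity assumption, and it succeeds although even one greedy step cannot be approximated within a constant factor by polynomially many evaluations.

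## 1 Introduction

**Background and motivation.** Given data $u_i\in\mathbb R^d$, principal component analysis (PCA) finds a $k$-dimensional subspace $X$ that maximizes

$$\sum_i\|\Pi_Xu_i\|^2, \tag{1.1}$$

where $\Pi_X$ is the orthogonal projection onto $X$. Robust, fair, and information-theoretic variants keep the constraint and change the objective. They have the form

$$\text{maximize } f(X)\quad\text{subject to }\dim X\le k. \tag{1.2}$$

For subsets of a finite set, the analogous problem is well understood. If $f$ is monotone and submodular, polynomially many evaluations give the ratio $1-1/e$, and no better constant is possible [4, 5]. We ask for the corresponding theorem for subspaces.

**Existing approach.** Nakashima and Maehara [1] asked which subspace objectives share the tractability of PCA. They introduced *directional DR-submodularity* on lattices. They proved that, for monotone downward DR-submodular $f$, repeatedly adding the best line solves (1.2) with ratio $1-1/e$.

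This theorem assumes that the best line, or an approximation to it, can be found. For sets, one tries every element. For PCA, one computes an eigenvector. For other objectives, the step is a non-convex problem, as [1] points out. The assumption cannot simply be dropped: evaluations alone give no positive ratio for this class when $k\le d/2$ (Proposition 2).

**Our approach.** We require diminishing returns for *orthogonal* directions. This is the inequality through which [1] verifies its examples on the lattice of all subspaces. It is also forced by a natural requirement. Among continuous functions, it defines the largest class of downward DR-submodular functions that contains the PCA objectives and is closed under addition (Proposition 4).

The greedy step remains intractable in this class, so we avoid it. We smooth $f$ by a small random rotation and optimize a whole block of directions by local search. Each step of the search computes a leading eigenvector. The main work is to show that a local optimum of this search satisfies a global inequality, which can replace the greedy choice.

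The following intuition locates the threshold. For a hidden $k$-dimensional subspace $U$, the PCA objective $\operatorname{tr}(\Pi_X\Pi_U)/k$ fluctuates by about $1/d$ over random $k$-dimensional $X$. A function of size one that saturates over $k$ dimensions has slack about $1/k^2$ in its submodular inequalities, so it can absorb arbitrary perturbations of that size. The slack can conceal $U$ when $1/k^2\gg1/d$.

**Our contributions.**

1. We give a polynomial-time $(1-1/e-\epsilon)$-approximation for $k\ge C\epsilon^{-3}\sqrt d\log^{5/2}d$ (Theorem 8).
2. For every $k$, we give a polynomial-time algorithm with ratio $\Omega(\min\{1,(k^2/d)^{2/5}/\log^2d\})$ (Theorem 9).
3. With polynomially many evaluations, no algorithm has ratio better than $O((k^2/d)^{2/5}\log^{1/5}d)$, or better than $1-1/e+o(1)$ when $k=o(d)$ (Theorems 10 and 11).

Thus the optimal ratio rises from $o(1)$ to $1-1/e-o(1)$ within a polylogarithmic window around $k=\sqrt d$. The first greedy step is the case $k=1$, whose optimal ratio is $d^{-2/5}$ up to logarithmic factors. To our knowledge, the only guarantee previously available for the whole class from evaluations alone was the ratio $k/d$ of a random subspace.

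The proofs are collected in the Appendix.

**Related work.** The framework of [1] has been extended to supermatroid constraints, again with an exact greedy step [2], and to multiple knapsack constraints on finite distributive lattices [3]. For explicit objectives, semidefinite programming gives guarantees for robust PCA [13] and multi-criteria PCA [14]. Those algorithms use the formula for the objective, so our lower bounds do not apply to them.

Several ingredients of our proofs have precedents. Gaussian smoothing is standard in derivative-free optimization [9], and Jin et al. [10] use it to find second-order stationary points from perturbed function values. Filmus and Ward [7] run local search on a weighted average over subsets. Our second-moment computation is of the kind used for spiked random matrices [11], although here it serves an algorithm rather than an impossibility proof. The iteration of a doubling inequality goes back to Hyers [12]. Our lower bounds follow the hidden-optimum method [5, 6], and hiding a signal by a small perturbation appears in work on erroneous oracles [8]. Theorem 11 is a direct adaptation of that method.

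## 2 Preliminaries

Let $d\ge2$, and let $\mathcal L$ be the lattice of subspaces of $\mathbb R^d$. We identify a nonzero vector with the line it spans. We write $X\oplus Y$ only for orthogonal $X$ and $Y$, and we put

$$Y\ominus X=Y\cap X^\perp,\qquad f(X\mid Z)=f(Z\oplus X)-f(Z).$$

The symbol $X^{(r)}$ denotes a uniformly random $r$-dimensional subspace of $X$. For matrices, $\|\cdot\|$ is the operator norm. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

A function $f\colon\mathcal L\to\mathbb R$ is *monotone* if $f(X)\le f(Y)$ whenever $X\subseteq Y$. We put $\mathrm{OPT}_k=\sup_{\dim X\le k}f(X)$. On $\mathcal L$, the definition of [1] reads as follows.

**Definition 1 (Downward DR-submodularity).** A function $f$ is *downward DR-submodular* if, for all $X\subseteq Y$ and every line $b\not\subseteq Y$, some line $b'$ satisfies $Y+b'=Y+b$ and $f(X+b')-f(X)\ge f(Y+b)-f(Y)$.

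An algorithm accesses $f$ through *queries*, each of which returns $f(X)$ for one subspace $X$. It is an *$\alpha$-approximation* if it returns a feasible $X$ with $\mathbb Ef(X)\ge\alpha\,\mathrm{OPT}_k$. We use exact real arithmetic with Gaussian random numbers, and we charge polynomial time for a singular value decomposition. All functions and algorithms are Borel measurable. The lower bounds count only queries.

We use three standard facts.

- **(F1)** A $d\times d$ matrix $G$ with independent standard Gaussian entries satisfies $\Pr[\|G\|>3\sqrt d]\le e^{-d/2}$ [18].
- **(F2)** A real polynomial $p$ of degree at most $N$ satisfies Markov's inequality $\max_{[0,\ell]}|p'|\le(2N^2/\ell)\max_{[0,\ell]}|p|$ [19].
- **(F3)** If $\dim X=r$ and $U$ is a uniformly random $k$-dimensional subspace, then for all $t>0$,
$$\Pr\Big[\big|\sqrt{\operatorname{tr}\Pi_X\Pi_U}-\sqrt{rk/d}\,\big|>t\Big]\le Ce^{-cdt^2}.$$

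Fact (F3) is concentration of measure on $SO(d)$ [20]. It is applied to the 1-Lipschitz function $H\mapsto\|\Pi_XH\Pi_{U_0}\|_{\mathrm F}$, with $U_0$ fixed of dimension $k$, and centered at the root mean square.

## 3 Orthogonal DR-submodular functions on the vector lattice

Definition 1 alone does not support algorithms based on queries.

**Proposition 2.** Let $1\le k\le d/2$ and $T<\infty$. No algorithm with $T$ queries has a positive approximation ratio for all monotone downward DR-submodular functions with $f(0)=0$.

We therefore specify which line $b'$ is used in Definition 1.

**Definition 3 (Orthogonal DR-submodularity).** A function $f\colon\mathcal L\to\mathbb R$ is *orthogonal DR-submodular* if

$$f(b\mid X)\ge f(b\mid Y)\quad\text{for all }X\subseteq Y\text{ and all lines }b\perp Y. \tag{3.1}$$

We write $\mathcal M_d$ for the class of monotone orthogonal DR-submodular functions with $f(0)=0$.

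Equivalently, $S\mapsto f(\operatorname{span}S)$ is a submodular set function on every orthonormal basis. It suffices to check (3.1) when $\dim Y=\dim X+1$. The class $\mathcal M_d$ is closed under sums, averages, and orthogonal changes of coordinates. The directional classes are not closed under sums [1], and (3.1) is exactly what is needed to repair this.

**Proposition 4.** Every orthogonal DR-submodular function is downward DR-submodular. A continuous function $f$ is orthogonal DR-submodular if and only if $f+g$ is downward DR-submodular for every $g$ of the form (1.1).

We often use the following sampling property.

**Lemma 5.** Let $f\in\mathcal M_d$, $X\perp Z$, and $\dim X=m$. Then $r\mapsto\mathbb Ef(X^{(r)}\mid Z)$ is nondecreasing and concave on $\{0,\dots,m\}$. In particular,

$$\mathbb Ef(X^{(r)}\mid Z)\ge\frac rmf(X\mid Z),\qquad \mathbb Ef(Z\oplus X^{(r)})\ge\frac rmf(Z\oplus X).$$

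## 4 Examples

### 4.1 Generalized principal component analysis

Let $A_1,\dots,A_p$ be positive semidefinite. Let $\Gamma$ be a nondecreasing function on a box containing the arguments below. Suppose that $\Gamma(0)=0$ and that $\Gamma(x+h)-\Gamma(x)$ is nonincreasing in $x$ for each $h\ge0$. Then

$$f(X)=\Gamma(\operatorname{tr}A_1\Pi_X,\dots,\operatorname{tr}A_p\Pi_X) \tag{4.1}$$

belongs to $\mathcal M_d$, because each argument is nonnegative and additive over orthogonal sums. This covers the objectives $\sum_i\rho_i(\|\Pi_Xu_i\|^2)$ of [1], where each $\rho_i$ is concave and nondecreasing with $\rho_i(0)=0$. It also covers the multilinear extension of any normalized monotone submodular set function, evaluated at the diagonal of $\Pi_X$.

### 4.2 Information-maximizing measurements

Let $y$ be any random vector with finite second moment, and let $z$ be independent standard Gaussian noise. The mutual information $f(X)=I(y;\Pi_X(y+z))$ is a standard criterion for designing linear measurements [15]. In every orthonormal basis, the coordinates of $y+z$ are independent given $y$. The information carried by conditionally independent observations is monotone and submodular [16]. Hence $f\in\mathcal M_d$ for every such prior.

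### 4.3 Spectral objectives

For $A\succeq0$ and $0<p\le1$, the function $\operatorname{tr}[(\Pi_XA\Pi_X)^p]$ belongs to $\mathcal M_d$. Submodularity in each basis is [17, Corollary 2], and monotonicity follows from eigenvalue interlacing. Sums of such functions over several matrices also belong to $\mathcal M_d$.

## 5 Algorithms

Let $f\in\mathcal M_d$ be nonzero. After one query, we may assume $f(\mathbb R^d)=1$. Then $0\le f\le1$, and Lemma 5 gives $\mathrm{OPT}_k\ge k/d$. Throughout this section, $n\ge16$ is an integer and $\epsilon=1/n$.

### 5.1 Smoothing by random rotations

Let $\operatorname{pol}(M)=(MM^\top)^{-1/2}M$ be the orthogonal polar factor of an invertible matrix $M$. With $G$ as in (F1), define

$$\sigma^2=\frac{\epsilon}{36d},\qquad Q=\operatorname{pol}(I+\sigma G),\qquad F(X)=\mathbb Ef(QX).$$

Then $F\in\mathcal M_d$ and $0\le F\le1$. Although $f$ need not be continuous, this smoothing loses little value.

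**Lemma 6 (Noise stability).** If $\dim S\ge n^4$, then $F(S)\ge(1-7\epsilon)f(S)$.

### 5.2 Block search

The subroutine receives a subspace $Z$ and an integer $m$ with

$$C_0\epsilon^{-2}\log^2d\le m<d-\dim Z, \tag{5.1}$$

where $C_0$ is sufficiently large. It looks for an $m$-dimensional block $X\perp Z$. Put

$$N=\lceil10\log_2d\rceil,\quad \gamma=\frac{2N}{\epsilon m},\quad r_0=\lceil(1-\epsilon)m\rceil+1,\quad \zeta=d^{-4},\quad\theta=\frac{\sigma^2\sqrt\zeta}{10}.$$

Let $w$ be the probability distribution on $\{r_0,\dots,m-1\}$ with $w_{r-1}=(1-\gamma)w_r$. The search increases the potential

$$\Phi(X)=\sum_rw_r\frac mr\,\mathbb EF(Z\oplus X^{(r)})\in[0,2].$$

Its moves are plane rotations. For orthonormal $x,u$, let

$$R_{x,u}(t)=I+t(ux^\top-xu^\top)+(\sqrt{1-t^2}-1)(xx^\top+uu^\top).$$

This rotation sends $x$ to $\sqrt{1-t^2}\,x+tu$.

To choose $u$, we use a partial trace of the Hessian of $\Phi$. Let $A(X)$ be the compression to $(Z\oplus X)^\perp$ of the symmetric matrix

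$$\sum_rw_r\frac mr\,\mathbb E\big[f(Q(Z\oplus X^{(r)}))\,B(G)\big],$$

where

$$B(G)=\frac{(G-G^\top)\Pi_X(G-G^\top)^\top}{2\sigma^2m}-\frac{G+G^\top}{4\sigma}-\Big(\frac{\operatorname{tr}G\Pi_X}{2\sigma m}+\frac1{\sigma^2}\Big)I.$$

Both $\Phi(X)$ and $A(X)$ can be estimated by sampling, with one query per sample.

> **Algorithm 1.** $\mathrm{Block}(Z,m)$.
>
> 1. Choose any $m$-dimensional $X\perp Z$.
> 2. Repeat at most $\lceil4/(\zeta\theta^2)\rceil+1$ times:
>    - Compute a symmetric estimate $\hat A$ of $A(X)$ with error at most $\zeta$ in norm.
>    - If $\lambda_{\max}(\hat A)\le3\zeta$, return $X$.
>    - Take a leading unit eigenvector $u$ of $\hat A$ and an orthonormal basis $x_1,\dots,x_m$ of $X$.
>    - Estimate $\Phi$ within $\zeta\theta^2/4$ at the $2m$ subspaces $R_{x_i,u}(\pm\theta)X$. Replace $X$ by the one with the largest estimate.
> 3. Return $X$.

The next theorem is the core of the paper.

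**Theorem 7.** Under (5.1), Algorithm 1 can be implemented in time polynomial in $d$ so that the following holds with probability at least $1-d^{-2}$. For every $U\perp Z\oplus X$ of dimension $q\ge1$, the output $X$ satisfies

$$(1-\epsilon)F(Z\oplus X\oplus U)-F(Z\oplus X)\le\frac qm(1+4\epsilon+\kappa)\,F(X\mid Z)+d^{-2}, \tag{5.2}$$

where

$$\kappa=\frac{C_1\,d\log^5d}{\epsilon^3m^{3/2}q^{1/2}}.$$

When $\kappa$ is small, (5.2) says that no extension gains much more per dimension than $X$ does. In the proof, we tilt a random direction of $X$ toward a random direction of $U$, and we let $s$ be the squared sine of the angle. Submodularity shows that the gain at $s$ is nearly half the gain at $2s$, or more. This carries a gain at $s=1$ down to very small $s$. Averaging over both directions makes the gain a bounded analytic function on a disc of radius about $\sigma^2\sqrt{mq}$. Markov's inequality then carries the gain to the derivative at zero, where $A(X)$ detects it.

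### 5.3 Above the threshold

> **Algorithm 2.** Block greedy algorithm.
>
> 1. If $k>2d/3$, return a uniformly random $k$-dimensional subspace.
> 2. Put $m=\lfloor k/n\rfloor$ and $Z_0=0$.
> 3. For $i=1,\dots,n$, put $Z_i=Z_{i-1}\oplus\mathrm{Block}(Z_{i-1},m)$.
> 4. Return $QZ_n$ for a fresh sample of $Q$.

**Theorem 8.** There is a constant $C$ such that, if $C\epsilon^{-3}\sqrt d\log^{5/2}d\le k\le d$, then Algorithm 2 is a $(1-1/e-18\epsilon)$-approximation for $\mathcal M_d$. It runs in time polynomial in $d$.

### 5.4 Arbitrary dimension

For small $k$, we compute one oversized block and then sample from it.

**Theorem 9.** Let $1\le k\le d$ and $f\in\mathcal M_d$.

1. For each fixed $\epsilon$, a polynomial-time algorithm finds a subspace of dimension $O_\epsilon(k+d^{2/5}k^{1/5}\log^2d)$ with expected value at least $(1-10\epsilon)\mathrm{OPT}_k$.
2. Problem (1.2) has a polynomial-time approximation with ratio $c\min\{1,(k^2/d)^{2/5}/\log^2d\}$.

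## 6 Lower bounds

Both parts of Theorem 9 are optimal up to logarithmic factors.

**Theorem 10.** Suppose that a randomized algorithm makes at most $T$ queries, where $1\le T\le\exp(d^{1/4})$, and returns a subspace $X$ of dimension at most $m$. For each $1\le k\le d$, there is a nonzero continuous $f\in\mathcal M_d$ on which

$$\mathbb Ef(X)\le C\,\frac{m\log^{1/5}(dT)}{d^{2/5}k^{1/5}}\,\mathrm{OPT}_k.$$

For $m=k$, the ratio is $O((k^2/d)^{2/5}\log^{1/5}(dT))$. Thus, for fixed $\delta>0$ and $k\le d^{1/2-\delta}$, a constant ratio requires $\exp(d^{\Omega(\delta)})$ queries. The constant in Theorem 8 is also optimal.

**Theorem 11.** For every $\delta>0$, there is $c_\delta>0$ with the following property. If $d$ is sufficiently large and $1\le k\le c_\delta d$, then every $(1-1/e+\delta)$-approximation for $\mathcal M_d$ needs at least $\exp(c_\delta kd)$ queries.

## 7 Conclusion

We determined the approximability of monotone orthogonal DR-submodular maximization from function values, up to logarithmic factors. Above dimension $\sqrt d$, sampling and eigenvector computations recover the guarantee of the ideal greedy algorithm. Below it, the ratio decays as $(k^2/d)^{2/5}$.

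The logarithmic gaps and the best constant for $k=\Theta(d)$ remain open. The polynomial in our running time is large, and we have not tried to reduce it. Other open cases are non-monotone objectives, such as the quantum cut function of [1], and special families, such as mutual information, below the threshold.

# Appendix

## A Proofs

### A.1 Basic properties

All our lower bounds use the following standard argument.

**Lemma 12.** Let $f_U\colon\mathcal L\to[0,b]$ be indexed by a random subspace $U$. Let $g$ be nonnegative and nondecreasing, and suppose that $\Pr[f_U(X)\ne g(\dim X)]\le\pi$ for each fixed $X$. Consider an algorithm that makes at most $T$ queries and returns a subspace of dimension at most $m$. For some $U$, its expected value on $f_U$ is at most $g(m)+b(T+1)\pi$.

*Proof.* Fix the random choices of the algorithm, and answer each query $X$ by $g(\dim X)$. The queries and the output are then independent of $U$. With probability at least $1-(T+1)\pi$, the function $f_U$ agrees with $g\circ\dim$ on all of them. In that case, the run on $f_U$ is identical and has value at most $g(m)$. Now average over the random choices. ∎

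**Proof of Proposition 2.** Let $U$ be uniformly random of dimension $k$, and put $f_U(X)=\dim(X\cap U)$. This function is monotone, and adding a line raises it by at most one. If $f_U(Y+b)=f_U(Y)$, take $b'=b$ in Definition 1. Otherwise, take a line $b'\subseteq(Y+b)\cap U$ outside $Y$. Then $Y+b'=Y+b$ and $f_U(X+b')-f_U(X)=1$. So $f_U$ is downward DR-submodular.

For each fixed $X$, almost surely $f_U(X)=\max\{0,\dim X+k-d\}$. Lemma 12 with $\pi=0$ gives expected value zero, whereas $\mathrm{OPT}_k=k$. ∎

**Proof of Proposition 4.** For the first claim, take $b'=(Y+b)\ominus Y$. PCA objectives satisfy (3.1) with equality, so the "only if" part follows.

Conversely, let $X\subseteq Y$, and let $b\perp Y$ be a unit vector. Apply Definition 1 to $W\mapsto f(W)+\lambda\|\Pi_Wb\|^2$, where $\lambda>0$. Let the unit vector $b_\lambda$ span $(X+b')\ominus X$. Then

$$f(b_\lambda\mid X)\ge f(b\mid Y)+\lambda(1-\langle b,b_\lambda\rangle^2).$$

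Since $f$ is bounded, the line $b_\lambda$ tends to $b$ as $\lambda\to\infty$. Continuity gives (3.1). ∎

**Proof of Lemma 5.** Let $x_1,\dots,x_m$ be a uniformly random orthonormal basis of $X$. The $r$-th increment is $\mathbb Ef(x_r\mid Z\oplus x_1\oplus\dots\oplus x_{r-1})\ge0$. For $r<m$, it is unchanged when $x_r$ is replaced by $x_{r+1}$. By (3.1), it is therefore at least the next increment. ∎

### A.2 Noise stability

**Proof of Lemma 6.** Let $K=\dim S$. Let $\bar f(X)$ be the Haar average of $f(HX)$ over the orthogonal matrices $H$ with $HS=S$. Then $\bar f\in\mathcal M_d$, and $\bar f$ is invariant under these matrices. Since $HQH^\top$ has the law of $Q$, we have $F(S)=\mathbb E\bar f(QS)$.

The singular values of $I+\sigma G$ lie within $\sigma\|G\|$ of one, so $\|Q-I\|\le2\sigma\|G\|$. By (F1), we have $\|Q-I\|^2\le\epsilon$ with probability at least $1-e^{-d/2}\ge1-\epsilon$. Fix such a $Q$. It suffices to prove $\bar f(QS)\ge(1-6\epsilon)f(S)$.

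Diagonalize the quadratic form $\|\Pi_{S^\perp}v\|^2$ on $QS$. This gives an orthonormal basis

$$v_i=\sqrt{1-s_i}\,e_i+z_i\qquad(1\le i\le K)$$

of $QS$. Here the $e_i$ form an orthonormal basis of $S$, the $z_i\in S^\perp$ are mutually orthogonal, and $\|z_i\|^2=s_i\le1/n$. For $j+a\le K$, define

$$V(j,a)=\bar f(v_1\oplus\dots\oplus v_j\oplus E),$$

where $E$ is any $a$-dimensional subspace of $\operatorname{span}(e_{j+1},\dots,e_K)$. By invariance, the choice of $E$ does not matter. We claim that, if $j\ge1$ and $j+a\le K-n$, then

$$V(j,a)\ge(1-\epsilon)V(j-1,a)+\epsilon V(j-1,a+n-1). \tag{A.1}$$

Choose orthogonal subspaces $E,E'$ of $\operatorname{span}(e_{j+1},\dots,e_K)$, of dimensions $a$ and $n-1$. Put

$$Y=v_1\oplus\dots\oplus v_{j-1}\oplus E,\qquad y=\sqrt{1-ns_j}\,e_j+\sqrt n\,z_j.$$

The vector $y$ has length one. Hence $E'\oplus y$ has an orthonormal basis $b_1,\dots,b_n$ with $\langle b_i,y\rangle=1/\sqrt n$ for all $i$. Each $b_i$ is the sum of $z_j$ and a vector of length $\sqrt{1-s_j}$ in $E'\oplus e_j$. An orthogonal map of $E'\oplus e_j$, extended by the identity, therefore sends $b_i$ to $v_j$ and fixes $Y$. Thus $\bar f(Y\oplus b_i)=V(j,a)$. Submodularity and monotonicity give

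$$\sum_{i=1}^n\bar f(b_i\mid Y)\ge\bar f(E'\oplus y\mid Y)\ge\bar f(E'\mid Y),$$

which is (A.1).

Let $J=\lfloor(1-2\epsilon)K\rfloor$. Let $a_t$ be a random walk from zero whose independent increments equal $n-1$ with probability $\epsilon$, and zero otherwise. Stop it when $t=J$ or $J-t+a_t>K-n$. By (A.1), the stopped process $V(J-t,a_t)$ is a nonnegative supermartingale.

Each increment has mean $1-\epsilon$ and variance at most $n$. By Kolmogorov's inequality, the unstopped walk satisfies $|a_t-(1-\epsilon)t|\le\epsilon K$ for all $t\le J$ with probability at least $1-n^3/K\ge1-\epsilon$. On this event,

$$J-t+a_t\le(1-\epsilon)K\le K-n\quad(t\le J),\qquad a_J\ge(1-5\epsilon)K.$$

Lemma 5 gives $V(0,a)\ge(a/K)f(S)$. Hence

$$\bar f(QS)\ge V(J,0)\ge(1-\epsilon)(1-5\epsilon)f(S).\qquad∎$$

### A.3 Block search

Condition (5.1) implies $\epsilon^{-2}\le d$. By the choice of $C_0$, we may also assume that $d$ exceeds any given absolute constant.

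For complex matrices, let $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, without conjugation. Put

$$L(\Delta)=\exp\Big(\frac{\langle G,\Delta\rangle}\sigma-\frac{\langle\Delta,\Delta\rangle}{2\sigma^2}\Big).$$

If $R$ is orthogonal, then $QR=\operatorname{pol}(R+\sigma GR)$, and $GR$ has the law of $G$. Shifting the Gaussian density gives

$$F(RW)=\mathbb E[f(QW)\,L(R-I)]\qquad(W\in\mathcal L). \tag{A.2}$$

The Gaussian moment generating function gives

$$\mathbb E\big[L(\Delta)\overline{L(\Delta')}\big]=\exp\big(\langle\Delta,\overline{\Delta'}\rangle/\sigma^2\big). \tag{A.3}$$

Write $\Delta_{x,u}(t)=R_{x,u}(t)-I$ and $\nu(t)=\sqrt{1-t^2}-1$. With the principal square root, these are holomorphic for $|t|<1$, and

$$|\nu(t)|=\frac{|t|^2}{|1+\sqrt{1-t^2}|}\le|t|^2.$$

Hence (A.2) extends $t\mapsto F(R_{x,u}(t)W)$ holomorphically to the unit disc. The same holds for averages over $x,u,W$. Differentiation under the expectation is valid because the integrand grows at most exponentially in $\|G\|$, uniformly in these parameters.

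**Lemma 13.** With polynomially many samples, Algorithm 1 returns $X$ with $\lambda_{\max}(A(X))\le4\zeta$ with probability at least $1-d^{-2}$.

*Proof.* Fix unit vectors $x\in X$ and $u\perp Z\oplus X$. The rotation $R_{x,u}(t)$ fixes $Z$. By (A.2),

$$\Phi(R_{x,u}(t)X)=\sum_rw_r\frac mr\,\mathbb E\big[f(Q(Z\oplus X^{(r)}))\,L(\Delta_{x,u}(t))\big].$$

The coefficient of $t^2$ in $L(\Delta_{x,u}(t))$ is

$$\frac{(u^\top(G-G^\top)x)^2}{2\sigma^2}-\frac{x^\top Gx+u^\top Gu}{2\sigma}-\frac1{\sigma^2}.$$

Average $x$ over an orthonormal basis of $X$, or over its unit sphere. Either average replaces $xx^\top$ by $\Pi_X/m$ and yields $u^\top B(G)u$. Therefore

$$\text{the coefficient of }t^2\text{ in }\mathbb E_x\Phi(R_{x,u}(t)X)\text{ is }u^\top A(X)u. \tag{A.4}$$

For complex $|t|\le\sigma/2$, equation (A.3) gives

$$\mathbb E|L(\Delta_{x,u}(t))|^2=\exp\big((2|t|^2+2|\nu(t)|^2)/\sigma^2\big)\le e.$$

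So the extension of $\Phi(R_{x,u}(t)X)$ is bounded by $4$ on this disc, and its $j$-th Taylor coefficient has modulus at most $4(2/\sigma)^j$. Averaging over $t=\pm\theta$ cancels the odd terms. The even terms of order at least four contribute at most $100\theta^4/\sigma^4=\zeta\theta^2$.

Suppose that all estimates have the stated accuracy. In an iteration that does not return, $u^\top A(X)u\ge2\zeta$. The $2m$ candidates then increase $\Phi$ by at least $\zeta\theta^2$ on average, and the selected one increases it by at least $\zeta\theta^2/2$. Since $0\le\Phi\le2$, the algorithm returns inside the loop. At that point $\lambda_{\max}(A(X))\le4\zeta$.

Each estimated number or matrix entry is the mean of a one-query random variable whose second moment is polynomial in $d$. The number of estimates and their inverse accuracies are also polynomial in $d$. Chebyshev's inequality and a union bound complete the proof. ∎

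Now fix $Z$, $X$, and a $q$-dimensional $U\perp Z\oplus X$. Let $x_1,\dots,x_m$ be a uniformly random orthonormal basis of $X$. Let $u$ be an independent uniform unit vector in $U$. Put $Y_r=Z\oplus x_1\oplus\dots\oplus x_r$. For $1\le r\le m$ and $0\le s\le1$, define

$$D_r(s)=\mathbb EF\big(\sqrt{1-s}\,x_r+\sqrt s\,u\ \big|\ Y_{r-1}\big)\in[0,1],\qquad h_r(s)=D_r(s)+\mathbb EF(Y_{r-1}).$$

**Lemma 14 (Doubling).** If $r<m$ and $0\le s\le1/2$, then $2D_r(s)\ge D_r(0)+D_{r+1}(2s)$.

*Proof.* Let $y=\sqrt{1-2s}\,x_{r+1}+\sqrt{2s}\,u$ and $b_\pm=(y\pm x_r)/\sqrt2$. Both $\{b_+,b_-\}$ and $\{x_r,y\}$ are orthonormal bases of the same plane, which is orthogonal to $Y_{r-1}$. By (3.1),

$$F(b_+\mid Y_{r-1})+F(b_-\mid Y_{r-1})\ge F(x_r\oplus y\mid Y_{r-1})=F(x_r\mid Y_{r-1})+F(y\mid Y_r).$$

We have $b_\pm=\sqrt{1-s}\,x_\pm+\sqrt s\,u$, where $x_\pm$ is a fixed unit-length combination of $x_r$ and $x_{r+1}$. The tuple $(x_1,\dots,x_{r-1},x_\pm)$ has the law of $(x_1,\dots,x_r)$. Taking expectations proves the claim. ∎

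**Lemma 15 (Analyticity).** The function $D_r$ on $[0,1)$ extends holomorphically to $|s|<1$. The extension satisfies $|D_r(s)|\le3$ for $|s|\le\sigma^2\sqrt{rq}/8$.

*Proof.* Condition on $Y_r$. Then $x=x_r$ is a uniform unit vector in the $r$-dimensional space $Y_r\ominus Z$. Put $\Lambda(t)=\mathbb E_{x,u}L(\Delta_{x,u}(t))$. By (A.2), for real $0\le t<1$,

$$h_r(t^2)=\mathbb E_{Y_r,G}[f(QY_r)\Lambda(t)].$$

The right side is holomorphic for $|t|<1$. It is even in $t$ by the symmetry $u\mapsto-u$, so it is holomorphic in $s=t^2$.

Let $(x',u')$ be an independent copy of $(x,u)$, given $Y_r$. Put $\xi=\langle x,x'\rangle$ and $\eta=\langle u,u'\rangle$. Since $X\perp U$, equation (A.3) gives

$$\mathbb E_G|\Lambda(t)|^2=\mathbb E\exp\Big(\frac{2|t|^2\xi\eta+|\nu(t)|^2(\xi^2+\eta^2)}{\sigma^2}\Big).$$

If $|t|^2\le\sigma^2\sqrt{rq}/8$, the exponent is at most

$$\frac{\sqrt{rq}}4|\xi\eta|+\frac{\sigma^2rq}{64}(\xi^2+\eta^2)\le\frac{r\xi^2+q\eta^2}4,$$

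where we used $\sigma^2d\le1$. The moments

$$\mathbb E(r\xi^2)^j=\frac{r^j(2j-1)!!}{r(r+2)\cdots(r+2j-2)}$$

are at most those of a squared standard Gaussian. Thus $\mathbb Ee^{r\xi^2/4}\le\sqrt2$, and likewise $\mathbb Ee^{q\eta^2/4}\le\sqrt2$. By independence, $\mathbb E_G|\Lambda(t)|^2\le2$. Cauchy–Schwarz gives $|h_r|\le\sqrt2$ on the stated disc, and so $|D_r|\le3$. ∎

The next lemma turns these two properties into a bound at $s=1$.

**Lemma 16.** Let $N\ge1$ be an integer, let $\epsilon,\ell\in(0,1/2]$, and put $\tau=3\cdot2^{-N}$. Let $\gamma\ge0$ satisfy $\gamma\log_2(16N^4/(\epsilon\ell))\le\epsilon$. Suppose that $P\colon[0,1]\to[0,\infty)$ satisfies:

- (a) $2P(s)\ge P(0)+(1-\gamma)P(2s)-\tau$ for $0\le s\le1/2$;
- (b) $P(s)=\sum_{i\ge0}p_is^i$ on $[0,\ell]$, with $|p_i|\le3(2\ell)^{-i}$.

Then, with $\lambda=\max\{P'(0),0\}$,

$$(1-\epsilon)P(1)\le(1+\epsilon)P(0)+2\lambda+\frac{50N^4}{\epsilon\ell}\big(\gamma P(0)+\tau\big).$$

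*Proof.* Put $\psi=P-P(0)$, $\delta=\gamma P(0)+\tau$, and $M=\max_{[0,\ell]}|\psi|$. Condition (a) reads $2\psi(s)\ge(1-\gamma)\psi(2s)-\delta$. Iterating it gives

$$\psi(2^{-j}t)\ge2^{-j}(1-\gamma)^j\psi(t)-\delta\qquad(0\le t\le1,\ j\ge0). \tag{A.5}$$

Every $s\in(0,\ell]$ equals $2^{-j}t$ for some $t\in(1/2,1]$, and $\psi(t)\ge-P(0)$. Hence

$$\psi(s)\ge-2\ell P(0)-\delta\qquad(0\le s\le\ell). \tag{A.6}$$

By (b), the polynomial $p(s)=\sum_{i=1}^Np_is^i$ is within $\tau\le\delta$ of $\psi$ on $[0,\ell]$. Two applications of (F2) give $|p''|\le4N^4(M+\delta)/\ell^2$ there. Taylor's formula then gives

$$\psi(s)\le\lambda s+\delta+2N^4(M+\delta)s^2/\ell^2\qquad(0\le s\le\ell).$$

Combine this with (A.5). Whenever $0\le t\le1$ and $2^{-j}t\le\ell$, we obtain

$$(1-\gamma)^j\psi(t)\le\lambda t+2^{j+1}\delta+\frac{2N^4(M+\delta)t^2}{2^j\ell^2}. \tag{A.7}$$

We apply (A.7) twice. In both cases, the hypothesis on $\gamma$ ensures $(1-\gamma)^j\ge1-\epsilon\ge1/2$.

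First, take $t\le\ell$ and $8N^4\le2^j<16N^4$. This gives $\psi(t)\le2\lambda\ell+65N^4\delta+M/2$. Together with (A.6), it yields

$$M+\delta\le4\lambda\ell+2\ell P(0)+131N^4\delta. \tag{A.8}$$

Second, take $t=1$ and $8N^4/(\epsilon\ell)\le2^j<16N^4/(\epsilon\ell)$. This gives

$$(1-\epsilon)P(1)-P(0)\le\lambda+\frac{32N^4\delta}{\epsilon\ell}+\frac\epsilon{4\ell}(M+\delta).$$

Substituting (A.8) proves the lemma. ∎

**Proof of Theorem 7.** By Lemma 13, we may assume $\lambda_{\max}(A(X))\le4\zeta$. Fix any $U$ as in the theorem, and put

$$P(s)=\sum_rw_rD_r(s),\qquad \ell=\frac{\sigma^2\sqrt{mq}}{24}=\frac{\epsilon\sqrt{mq}}{864\,d}.$$

*Hypotheses of Lemma 16.* Since $m-1-r_0\ge\epsilon m-3\ge\epsilon m/2$, we have $w_{r_0}\le(1-\gamma)^{\epsilon m/2}\le e^{-N}\le\tau$. Lemma 14 and $0\le D_r\le1$ give

$$2P(s)-P(0)\ge\sum_{r=r_0+1}^{m-1}w_{r-1}D_r(2s)\ge(1-\gamma)P(2s)-\tau.$$

This is (a). For $r\ge r_0$, we have $2\ell\le\sigma^2\sqrt{rq}/8$, so (b) follows from Lemma 15 and Cauchy's estimates. Finally, $\log_2(16N^4/(\epsilon\ell))=O(\log d)$, so the condition on $\gamma$ follows from (5.1).

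*The derivative at zero.* Let $x\in X$ and $u\in U$ be uniform unit vectors, with $x$, $u$, and $X^{(r)}$ independent. Put $\beta_r=\|\Pi_{X^{(r)}}x\|^2$, so that $\mathbb E\beta_r=r/m$. The subspace $W=R_{x,u}(t)X^{(r)}$ lies in $X\oplus u$. It satisfies $\|\Pi_Wu\|^2=t^2\beta_r$, because $R_{x,u}(t)^\top u=\sqrt{1-t^2}\,u+tx$.

Every $r$-dimensional $W\subseteq X\oplus u$ with $\|\Pi_Wu\|^2=s$ has the form

$$x_1\oplus\dots\oplus x_{r-1}\oplus(\sqrt{1-s}\,x_r+\sqrt s\,u)$$

for some orthonormal $x_1,\dots,x_r\in X$. These subspaces form a single orbit under the orthogonal group of $X$. Given $u$ and $\beta_r$, the law of $W$ is invariant under that group, so it is the uniform law on the orbit. Since $\beta_r$ is independent of $u$, we get

$$\mathbb E_{x,u}\Phi(R_{x,u}(t)X)=\sum_rw_r\frac mr\,\mathbb Eh_r(t^2\beta_r)=\Phi(X)+t^2P'(0)+O(t^4).$$

Comparing with (A.4) gives $P'(0)=\mathbb E_u[u^\top A(X)u]\le4\zeta$.

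*The endpoints.* By the concavity in Lemma 5, $D_r(0)\le F(X\mid Z)/r$. Hence

$$P(0)\le\frac{F(X\mid Z)}{(1-\epsilon)m}.$$

Next, apply Lemma 5 first to $U$ and then to $X$. Since $r-1\ge(1-\epsilon)m$,

$$qD_r(1)\ge\mathbb EF(Y_{r-1}\oplus U)-\mathbb EF(Y_{r-1})\ge(1-\epsilon)F(Z\oplus X\oplus U)-F(Z\oplus X).$$

So $qP(1)$ is at least the left side of (5.2).

*Conclusion.* Lemma 16 now gives

$$qP(1)\le\frac q{(1-\epsilon)^2m}\Big(1+\epsilon+\frac{50N^4\gamma}{\epsilon\ell}\Big)F(X\mid Z)+\frac q{1-\epsilon}\Big(8\zeta+\frac{50N^4\tau}{\epsilon\ell}\Big).$$

Here $(1+\epsilon)/(1-\epsilon)^2\le1+4\epsilon$, and

$$\frac{N^4\gamma}{\epsilon\ell}=O\Big(\frac{d\log^5d}{\epsilon^3m^{3/2}q^{1/2}}\Big).$$

Since $\tau\le3d^{-10}$, $q\le d$, and $\epsilon^{-2}\le d$, the additive term is $O(d^{-3})$. It is therefore at most $d^{-2}$, which proves (5.2). ∎

### A.4 Approximation guarantees

**Proof of Theorem 8.** If $k>2d/3$, Lemma 5 gives the ratio $2/3>1-1/e$. Assume $k\le2d/3$.

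The hypothesis and $k\le d$ imply $k\ge C^2n^6\log^5d$. For large $C$, it follows that $k\ge n^4$, that $k/m\le n+1$, and that (5.1) holds in every round. All $n$ calls succeed with probability at least $1-n/d^2\ge1-\epsilon$. We condition on this event.

Let $S$ be any $k$-dimensional subspace. In round $i$, put $q=\min\{k,d-im\}\ge k/2$. Extend $(Z_i+S)\ominus Z_i$ to a $q$-dimensional $U\perp Z_i$. By Lemma 6,

$$F(Z_i\oplus U)\ge F(S)\ge(1-7\epsilon)f(S).$$

For large $C$, we have $\kappa=O(n^{9/2}d\log^5d/k^2)\le\epsilon$. So the coefficient of $F(X\mid Z)$ in (5.2) is at most $(n+1)(1+5\epsilon)\le n+7$. Take the supremum over $S$ and use $d^{-2}\le\epsilon\,\mathrm{OPT}_k$. With $v=(1-9\epsilon)\mathrm{OPT}_k$, we obtain

$$v-F(Z_i)\le(n+7)\big(F(Z_i)-F(Z_{i-1})\big).$$

Equivalently, $v-F(Z_i)\le\frac{n+7}{n+8}(v-F(Z_{i-1}))$. Hence

$$F(Z_n)\ge(1-e^{-n/(n+8)})v\ge(1-1/e-8\epsilon)v.$$

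Given $Z_n$, the output has expected value $F(Z_n)$. Accounting for the failure probability gives the ratio $1-1/e-18\epsilon$. ∎

**Proof of Theorem 9.** Put

$$K=\max\{k,n^4\},\qquad m=\big\lceil C(\epsilon)\,(K+d^{2/5}K^{1/5}\log^2d)\big\rceil,$$

where $C(\epsilon)$ is sufficiently large. If $m>d/2$, return $\mathbb R^d$. Otherwise, (5.1) holds with $Z=0$. We compute $X=\mathrm{Block}(0,m)$ and return $QX$.

Any subspace of dimension at most $k$ lies in a $K$-dimensional $S$. In turn, $S\subseteq X\oplus U$ for some $K$-dimensional $U\perp X$. With $q=K$, the coefficient in (5.2) is at most

$$\frac{2K}m+\frac{C_1n^3dK^{1/2}\log^5d}{m^{5/2}}\le\epsilon.$$

As above, Lemma 6 and (5.2) give $(1+\epsilon)F(X)\ge(1-9\epsilon)\mathrm{OPT}_k$ with probability at least $1-d^{-2}\ge1-\epsilon^2$. The expected value is thus at least $(1-\epsilon)(1-9\epsilon)\mathrm{OPT}_k$, which proves part 1.

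For part 2, run this algorithm with $n=20$. Its output has dimension between $k$ and $2m$, and its expected value is at least $\mathrm{OPT}_k/2$. By Lemma 5, a random $k$-dimensional subspace of the output achieves the ratio $k/(4m)$, which has the stated order. ∎

### A.5 Lower bounds

Let $U$ be uniformly random of dimension $k$. Write $r=\dim X$ and

$$a(X)=\frac{\operatorname{tr}\Pi_X\Pi_U}k\in[0,1].$$

The function $a$ is additive over orthogonal sums.

**Proof of Theorem 10.** We may assume $m\ge1$. Since $f(X)\le m\,\mathrm{OPT}_k$ always holds, we may also assume that $d$ is large. Put $\lambda=C_2\log(dT)$, with $C_2$ so large that the bound in (F3) at $t=\sqrt{\lambda/d}$ is at most $1/(dT)$. Put

$$p=\Big\lfloor\Big(\frac{d^2k}{144\lambda}\Big)^{1/5}\Big\rfloor,\qquad\omega=\frac1{4p^2},\qquad\chi(r)=\max\{0,1-r/p\}^2.$$

Since $\lambda=O(d^{1/4})$, we have $\lambda\le p\le d$. Let $e(X)$ be the point of $[-\omega,\omega]$ nearest to $a(X)-r/d$. Define

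$$f_U(X)=\big[1-\chi(r)(1-a(X))\big]+\big[1-\chi(r)(1+e(X))\big].$$

We show that both brackets belong to $\mathcal M_d$. Both are continuous and vanish at $X=0$. For the first, the marginal value of a line $b\perp X$ is

$$(\chi(r)-\chi(r+1))(1-a(X))+\chi(r+1)a(b).$$

This is nonnegative and nonincreasing in $X$, because $\chi$ is nonnegative, nonincreasing, and convex.

The second bracket is constant for $r\ge p$. For $r<p$, we have

$$\chi(r)-\chi(r+1)\ge4\omega,\qquad\chi(r)-2\chi(r+1)+\chi(r+2)\ge4\omega.$$

Thus $1-\chi(r)$ satisfies the one-step monotonicity and submodularity inequalities with slack $4\omega$. Each such inequality involves at most four values, and $|\chi(r)e(X)|\le\omega$. So the second bracket satisfies these inequalities too.

Therefore $f_U\in\mathcal M_d$, $0\le f_U\le2$, and $\mathrm{OPT}_k\ge f_U(U)\ge1$.

If $r\ge p$ or $|a(X)-r/d|\le\omega$, then $f_U(X)$ equals

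$$g(r)=2-\chi(r)(2-r/d).$$

This function is nondecreasing and satisfies $0\le g(r)\le4r/p+r/d\le5r/p$. For fixed $X$ with $r<p$, fact (F3) shows that, with probability at least $1-1/(dT)$,

$$\Big|a(X)-\frac rd\Big|\le\frac{2\sqrt{\lambda rk}+\lambda}{kd}\le\frac3d\sqrt{\frac{\lambda p}k}\le\omega.$$

By Lemma 12, for some $U$ the expected value of the output is at most $5m/p+4/d\le9m/p$. This is the claimed bound. ∎

**Proof of Theorem 11.** Fix $0<\epsilon\le1/4$, and suppose that $k\le\epsilon d/(4\log(1/\epsilon))$. Define

$$\varphi(a)=\begin{cases}e^{-a}&0\le a\le\epsilon,\\ e^{-\epsilon}(1+\epsilon-a)&\epsilon\le a\le1.\end{cases}$$

This function is positive, decreasing, convex, and at most $e^{-a}$. Both partial derivatives of $\Gamma(a,y)=1-\varphi(a)e^{-y}$ are nonnegative and nonincreasing in each variable. Put

$$f_U(X)=\min\{1-\epsilon,\ \Gamma(a(X),\,r/k-a(X))\}.$$

Since $r/k-a(X)=\operatorname{tr}(\Pi_X\Pi_{U^\perp})/k$, the second entry has the form (4.1). Truncation preserves monotone submodularity in each basis, so $f_U\in\mathcal M_d$. Moreover, $f_U(U)=1-\epsilon$.

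Let $g(r)=\min\{1-\epsilon,1-e^{-r/k}\}$. Then $f_U(X)=g(r)$ whenever $a(X)\le\epsilon$ or $r\ge k\log(1/\epsilon)$. For smaller $r$, we have $r/d\le\epsilon/4$. Fact (F3) with $t=\sqrt{\epsilon k}/2$ then gives $\Pr[a(X)>\epsilon]\le Ce^{-c\epsilon kd/4}$. By Lemma 12, an algorithm with $T$ queries has ratio at most

$$\frac{1-1/e+C(T+1)e^{-c\epsilon kd/4}}{1-\epsilon}.$$

Choosing $\epsilon$, and then $c_\delta$, sufficiently small in terms of $\delta$ proves the theorem. ∎
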